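\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{probl}{Problem}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Qss}{Q_{\mathrm{ss}}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Assisted Entanglement Distillation\\ over Long Chains without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

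\begin{document}
\maketitle

\begin{abstract}
Many quantum repeater designs send no information back to the stations. We determine what this restriction costs over long distances. Alice and Bob are joined by a chain of $m$ helpers, and each pair of neighbors shares many copies of the same finite-dimensional mixed state. Each helper measures once, knowing only what was announced on Alice's side of it. Alice and Bob then learn all the outcomes and distill with unlimited two-way communication. We prove that the optimal asymptotic rate converges, as $m\to\infty$, to the one-way distillable entanglement of a single link, with error $O(m^{-1/6}\log m)$. If the links are instead copies of a finite-dimensional channel directed towards Bob, the limit is the unassisted quantum capacity. Correcting errors link by link is therefore optimal in the long-chain limit. For degradable channels, the convergence is exponentially fast. For qubit links erased at the end nearer Bob with probability $p\le 1/2$, we find the asymptotic entanglement of assistance of Dutil and Hayden at every length. It equals $1-2p+2^{-m}p$, whereas feedback to the helpers gives $1-p$.
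\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent
Noise limits the distance over which entanglement can be sent directly, and quantum repeaters overcome this limit by dividing the line into short links~\cite{BDCZ}. If all stations may communicate freely, the best rate is easy to describe. A chain of identical links $\rho$ delivers the two-way distillable entanglement $D(\rho)$, whatever its length: the parties distill on each link and swap, and no protocol can create more entanglement across a link. The known end-to-end capacity bounds for networks of channels rest on similar cut arguments~\cite{AML,Pirandola}. Two-way communication, however, forces each station to store its systems while it waits for replies. One-way repeaters~\cite{Munro,Muralidharan} avoid the wait by letting every station act once.

Dutil and Hayden~\cite{DH} gave an information-theoretic model for stations that receive no feedback. Helpers measure their shares of a mixed state and broadcast the outcomes, after which Alice and Bob distill by local operations and two-way classical communication (LOCC). For pure states, the optimal rate is the entanglement across the weakest cut~\cite{SVW,merge}. For mixed states, Dutil and Hayden bounded it from below by the minimum cut coherent information, a rate later obtained by a one-shot method in~\cite{CW}, and from above by the minimum cut distillable entanglement. On a chain with $m$ helpers these bounds are far apart. The upper bound is $D(\rho)$, while the lower bound is at most $I(L\rangle R)_\rho-mS(\rho)$, where $L$ and $R$ are the two ends of a link. Dutil and Hayden suggested that chains may be better served by a hierarchical strategy, which distills each link by one-way communication and then swaps. They also asked whether the helpers gain from general LOCC.

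In this paper, we show that the hierarchical strategy, run with optimal one-way protocols, is optimal for long chains without feedback. We allow each helper to hear all the parties that precede it, and write $D_F^{(m)}(\rho)$ for the resulting rate. For every finite-dimensional state,
\begin{equation}\label{eq:intro}
\lim_{m\to\infty}D_F^{(m)}(\rho)=D_\to(\rho),
\end{equation}
where $D_\to$ is the one-way distillable entanglement. The number of copies tends to infinity before $m$ does. For links given by a finite-dimensional channel $\cN$, the limit is the quantum capacity $Q(\cN)$. We also find the exact rate at every length for erasure links with $p\le1/2$. For pure-loss bosonic links of transmissivity $\eta\ge1/2$ and inputs of finite energy, the limit is $\log\frac{\eta}{1-\eta}$, compared with $\log\frac1{1-\eta}$ for interactive repeaters~\cite{Pirandola}.

The difficulty in Eq.~(\ref{eq:intro}) lies in the final two-way distillation. It does help: for erasure links with $p=1/2$ we have $D_\to=0$, yet the rate is positive for every $m$. A cut argument cannot limit this help, because merging the helpers with Alice and Bob restores two-way communication across the cut. Our proof treats the final distillation as a postselection. Its probability is bounded below in terms of the dimensions of one link, and we spread this cost over many links. Some link bears almost none of it, and that link carries a one-way code whose fidelity decays with a very small exponent. A strong converse then applies. For channels, the exponential strong converse was recently proved by Cheng and Tomamichel~\cite{CT} and by Beigi and Tomamichel~\cite{BT}, following work of Kondra et al.~\cite{Kondra}. We use the polynomial method of~\cite{BT}, with an additional argument to handle states.

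The closest earlier converse is due to B\"auml et al.~\cite{BCHW}. For a single station that only sends messages, they bound the rate by the mean of the entanglement cost of one link and the one-way distillable entanglement of the other. This gives the upper bound in our erasure formula when $m=1$. Chen et al.~\cite{Chen} also study a single helper, and report the rate $(1-p_1)(1-p_2)$, which is below the minimum cut, when two qubit erasure links point away from it. Long chains have been studied classically in~\cite{NFT} and quantum mechanically in~\cite{MPS}. Those works concern the effect of a limited block length. Our bounds hold with unlimited blocks.

\textbf{Structure of the paper:} Section~\ref{sec:task} defines the protocols. Section~\ref{sec:long} proves the main theorem. Section~\ref{sec:exact} gives a bound that converges exponentially in $m$ and applies it to erasure and pure-loss links. The appendix collects quoted facts and three technical proofs.

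\textbf{Notation:} Systems are finite dimensional, except in Corollary~\ref{cor:loss}, and logarithms are in base two. We write $S$ for the von Neumann entropy, $h$ for the binary entropy, $I(A:B|F)$ for the conditional mutual information, and $I(A\rangle B)=-S(A|B)$. Superscripts denote marginals, also for unnormalized vectors, and identity maps are omitted. The operator norm is $\|\cdot\|$. The target state $\Phi$ is maximally entangled on systems $\hat A\hat B$, each of dimension $K$. We call $F_\Phi(\omega)=\bra\Phi\omega\ket\Phi$ the fidelity of $\omega$. If $H$ acts on one system, $H^{(i)}$ is its copy on the $i$th of $n$ systems, and $H_n=\sum_iH^{(i)}$.

\section{The Task}\label{sec:task}

\noindent
The chain consists of Alice ($C_0$), helpers $C_1,\dots,C_m$, and Bob ($C_{m+1}$). For $0\le j\le m$, link $j$ consists of $n$ copies of a state $\rho^{LR}$, with $L_j^n$ held by $C_j$ and $R_j^n$ held by $C_{j+1}$. Throughout, $d\ge2$ is an upper bound on the dimension of each end of one copy of a link.

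\begin{probl}[\textbf{Forward Assisted Distillation}]
Find the optimal rate at which Alice and Bob can distill entanglement if every helper acts once and receives messages only from the parties that precede it. This rate is denoted by $D_F^{(m)}(\rho)$.
\end{probl}

\noindent Formally, a \emph{forward protocol} has three stages.
\begin{enumerate}[(i)]
\item Alice applies an instrument to $L_0^n$, keeps its output $A$, and announces the outcome $x_0$.
\item For $j=1,\dots,m$, the helper $C_j$ measures $R_{j-1}^nL_j^n$ with a POVM that may depend on $x_0,\dots,x_{j-1}$, and announces the outcome $x_j$.
\item Alice and Bob, knowing all the outcomes, apply a two-way LOCC operation $AR_m^n\to\hat A\hat B$.
\end{enumerate}
A rate $r$ is achievable if there are protocols with $\frac1n\log K\to r$ and fidelity tending to one as $n\to\infty$, and $D_F^{(m)}(\rho)$ is the supremum of these rates.

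A \emph{broadcast protocol} omits stage (i) and uses POVMs that do not depend on earlier outcomes. Its optimal rate, written $D_A^{(m)}(\rho)$, is the asymptotic multipartite entanglement of assistance~\cite{DH} of the chain. Clearly $D_A^{(m)}\le D_F^{(m)}$.

In the \emph{channel version} of the problem, each link is $n$ uses of a channel $\cN:L'\to R$. Alice prepares a state on $AL_0'^n$, which may depend on an announced random value $x_0$. The helper $C_j$ applies an instrument from $R_{j-1}^n$ to $L_j'^n$, depending on the earlier outcomes, and sends its output through $\cN^{\otimes n}$. Stage (iii) is unchanged. The optimal rate is denoted by $Q_F^{(m)}(\cN)$.

The two versions can be treated together. Restrict $L$ to the support of $\rho^L$, and let $\Theta^{LL'}$ be a purification of $\rho^L$ whose marginal $\theta=\Theta^{L'}$ has full rank. Then $\rho=\cN(\Theta)$ for a unique channel $\cN:L'\to R$. We may imagine that $C_j$ prepares $\Theta^{\otimes n}$, measures, and only then sends $L_j'^n$. A protocol for $\rho$ is thus a protocol for $\cN$ with an extra property:
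\begin{equation}\label{eq:star}
\text{averaged over its outcomes, each helper's instrument outputs }\theta^{\otimes n}\text{ on every input.}
\end{equation}
In both versions we may assume $d_A\le d^n$. Indeed, Alice can refine $x_0$ until the state of $AL_0'^n$ is pure, and the other parties can ignore the refinement.

Let $V:L'\to RE$ be a Stinespring isometry for $\cN$, with $d_E\le d^2$. For a state $\sigma$ on $L'^n$, put $I_c(\sigma)=S(R^n)-S(E^n)$, evaluated after $V^{\otimes n}$. Note that $|I_c(\sigma)|\le n\log d$. We write $D_\to(\rho)$ for the entanglement distillable with communication from $L$ to $R$, and $D_\leftarrow(\rho)$ for the opposite direction. We recall the two coding theorems that we need.

\begin{lem}[\cite{Devetak,DW}]\label{lem:coding}
The quantum capacity is $Q(\cN)=\sup_{n,\sigma}\frac1nI_c(\sigma)$. If an instrument on $L^n$, with quantum output $A$ and outcome $X$, is applied to $\rho^{\otimes n}$, then $I(A\rangle R^nX)\le nD_\to(\rho)$.
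\end{lem}

\section{Optimal Rates for Long Chains}\label{sec:long}

\noindent
In this section, we find the limit of both rates as the number of helpers grows.

\begin{theo}[Long Chains]\label{thm:main}
For every finite-dimensional state $\rho$ there is a constant $C_\rho$ such that, for all $m\ge2$,
\begin{equation}
D_\to(\rho)\le D_F^{(m)}(\rho)\le D_\to(\rho)+C_\rho\,m^{-1/6}\log m.
\end{equation}
For every channel $\cN$ with input and output dimensions at most $d$, and all $m\ge2$,
\begin{equation}
Q(\cN)\le Q_F^{(m)}(\cN)\le Q(\cN)+C_d\,m^{-1/6}\log m,
\end{equation}
where $C_d$ depends only on $d$.
\end{theo}

The proof first turns a protocol for the chain into a code for a single link, and then bounds the rate of that code.

\subsection{From the chain to one link}

\noindent
The following lemma removes a final round of two-way communication. The loss in fidelity does not depend on the dimensions of the intermediate systems. This matters because they will contain the helpers' outcomes.

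\begin{lem}\label{lem:spread}
Let $\sigma$ be a state on $AY_0$. Let $\cM_j:Y_{j-1}\to Y_j$, for $1\le j\le k$, and $\cR:Y_k\to Z$ be channels, and let $\Lambda$ be an LOCC operation between $A$ and $Z$. Suppose that
\[
q:=F_\Phi\big(\Lambda\,\cR\,\cM_k\cdots\cM_1(\sigma)\big)>0.
\]
Let $M\ge\max\{2,d_Ad_Z\}$ and $b=\lceil\log M\rceil+1$. Then there are an index $j$, a state $\omega$ on $\hat AY_{j-1}$, and a channel $\cD:Y_j\to\hat B$ such that
\begin{equation}
F_\Phi\big(\cD\cM_j(\omega)\big)\ge\frac q4\,b^{-2k-2}\,2^{-b/k}.
\end{equation}
\end{lem}

\pf We first select one branch of $\Lambda$. Write its nonzero Kraus operators as $A_t\otimes B_t$. Let $p_t$ and $q_t$ be the trace and the fidelity of the unnormalized output of branch $t$, and let $w_t=\|A_t\|^2\|B_t\|^2$. Then
\[
\sum_tp_t=1,\qquad\sum_tq_t=q,\qquad\sum_tw_t\le\sum_t\Tr[A_t^\dagger A_t\otimes B_t^\dagger B_t]\le M.
\]
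Hence some $t$ satisfies $q_t\ge\frac q2(p_t+w_t/M)$. This inequality is homogeneous, so we rescale to $\|A_t\|=\|B_t\|=1$. Put $\omega_0=A_t\sigma A_t^\dagger$ and $\cF(\cdot)=B_t\cR(\cdot)B_t^\dagger$.

Next, we absorb the postselection into the channels, as in Doob's transform of a Markov chain. Define
\[
h_k=\cF^\dagger(I)+I/M,\qquad h_{j-1}=\cM_j^\dagger(h_j).
\]
The maps $\cM_j^\dagger$ are positive and unital, so every $h_j$ has spectrum in $[1/M,2)$. Also, $\Tr[\omega_0h_0]\le p_t+1/M$. Set
\[
\tilde\omega=\frac{h_0^{1/2}\omega_0h_0^{1/2}}{\Tr[\omega_0h_0]},\qquad
\tilde\cM_j(\cdot)=h_j^{1/2}\cM_j\big(h_{j-1}^{-1/2}\cdot h_{j-1}^{-1/2}\big)h_j^{1/2},\qquad
\tilde\cF(\cdot)=\cF\big(h_k^{-1/2}\cdot h_k^{-1/2}\big).
\]
Then $\tilde\omega$ is a state, each $\tilde\cM_j$ is a channel, and $\tilde\cF$ is trace non-increasing. The factors $h_j^{\pm1/2}$ cancel in the composition, so
\begin{equation}
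F_\Phi\big(\tilde\cF\tilde\cM_k\cdots\tilde\cM_1(\tilde\omega)\big)=\frac{q_t}{\Tr[\omega_0h_0]}\ge\frac q2.
\end{equation}

Finally, we locate a step where the transform changes little. For $0\le s<b$, let $P_{j,s}$ be the spectral projector of $h_j$ for the interval $[2^{-s},2^{1-s})$. These projectors sum to the identity, so the pinching inequality $X\le b\sum_sP_{j,s}XP_{j,s}$ holds for all $X\ge0$. Apply it at each of $Y_0,\dots,Y_k$. This costs a factor $b^{k+1}$ and produces $b^{k+1}$ terms. There is therefore a sequence $s_0,\dots,s_k$ such that the composition, with the projectors $P_{j,s_j}$ inserted, has fidelity at least $\frac q2b^{-2k-2}$.

Since $s_0-s_k<b$, some $j$ has $s_{j-1}-s_j\le b/k$. The operators
\[
T=2^{-s_{j-1}/2}\,h_{j-1}^{-1/2}P_{j-1,s_{j-1}},\qquad T'=2^{(s_j-1)/2}\,P_{j,s_j}h_j^{1/2}
\]
are contractions. The $j$th step, together with its two projectors, is the map
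\[
X\mapsto2^{s_{j-1}-s_j+1}\;T'\cM_j(TXT^\dagger)T'^\dagger.
\]
Remove the scalar, which is at most $2^{b/k+1}$. What precedes $\cM_j$ is now a subnormalized state on $\hat AY_{j-1}$, and what follows it is a completely positive trace non-increasing map on $Y_j$. Normalizing the former and completing the latter to a channel can only increase the fidelity. \done

Lemma~\ref{lem:spread} cannot be applied to the whole chain directly. The final distillation uses all the outcomes, and their total size grows with $m$. We first use a recovery map to replace them by a system of dimension at most $d^n$.

A \emph{one-link code} is an ensemble $\{p_x,\phi_x\}$ of pure states on $\hat AL'^n$, together with channels $\cD_x:R^n\to\hat B$. Its fidelity is $\sum_xp_xF_\Phi(\cD_x\cN^{\otimes n}(\phi_x))$, and its average input is $\sum_xp_x\phi_x^{L'^n}$.

\begin{prop}\label{prop:reduce}
Fix $m\ge1$, and let $k=\lfloor\sqrt m\rfloor$ and $\delta=11(\log d)/k$. For $n$ sufficiently large, every forward protocol with fidelity greater than $3/4$ yields a one-link code with the same $K$ and fidelity at least $2^{-\delta n}$. If the protocol satisfies (\ref{eq:star}), the average input of the code is $\theta^{\otimes n}$.
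\end{prop}

\pf Let $Y_j=R_j^nX_0\cdots X_j$, where $X_i$ stores $x_i$. Let $\cM_j:Y_{j-1}\to Y_j$ be the channel that measures and keeps $X_0\cdots X_{j-1}$, applies the instrument of $C_j$, and then applies $\cN^{\otimes n}$. The mutual information $I(A:Y_j)$ is non-increasing in $j$ and lies in $[0,2n\log d]$. Since $k^2\le m$, there is an index $a\le m-k$ with
\[
I(A:Y_a)-I(A:Y_{a+k})\le\frac{2n\log d}k.
\]
Both $Y_a$ and $Y_{a+k}$ contain $x=(x_0,\dots,x_a)$. The left side is therefore the average over $x$ of the corresponding difference $\Delta_x\ge0$ conditioned on $x$. By Markov's inequality, $\Delta_x\le\Delta:=4n(\log d)/k$ with probability at least $1/2$. For the same reason, the final fidelity conditioned on $x$ is at least $1/2$ with probability greater than $1/2$. Fix a value of $x$ with both properties, drop its registers, and renumber so that $a=0$.

We now have a state $\sigma$ on $AY_0$, with $d_A,d_{Y_0}\le d^n$, whose mutual information decreases by at most $\Delta$ under $\cM=\cM_k\cdots\cM_1$. The entire remainder of the protocol, with the helpers simulated by the holder of $Y_0$, is an LOCC operation $\Lambda$ on $AY_0$. It satisfies $f:=F_\Phi(\Lambda(\sigma))\ge1/2$.

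Let $\cR:Y_k\to Y_0$ be the recovery channel of Lemma~\ref{lem:recovery}, and put $q=F_\Phi(\Lambda\cR\cM(\sigma))$. Apply that lemma to the binary measurement that runs $\Lambda$ and tests for $\Phi$. This gives
\[
\Delta\ge f\log\frac fq+(1-f)\log\frac{1-f}{1-q}\ge\frac12\log\frac1q-1,
\]
so $q\ge2^{-2\Delta-2}$. Now use Lemma~\ref{lem:spread} with $Z=Y_0$ and $M=d^{2n}$. We obtain $j$, $\omega$ and $\cD$ with
\[
-\log F_\Phi\big(\cD\cM_j(\omega)\big)\le\frac{10n\log d}k+O(k\log n)\le\delta n.
\]
The part of $\cM_j$ that precedes $\cN^{\otimes n}$ turns $\omega$ into an ensemble on $\hat AL'^n$, labeled by classical outcomes. Decomposing its members into pure states gives the code. The last claim follows from (\ref{eq:star}). \done

\subsection{Codes of low fidelity}

\noindent
Before proving Theorem~\ref{thm:main}, we need two lemmas about a single link. Both are proved in the appendix. They involve a number $c$ and a Hermitian operator $H$ on $L'$ such that
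\begin{equation}\label{eq:affine}
I_c(\sigma)\le nc+\Tr[\sigma H_n]\qquad\text{for all $n$ and all states $\sigma$ on $L'^n$.}
\end{equation}
By Lemma~\ref{lem:coding}, this holds with $c=Q(\cN)$ and $H=0$. The first lemma supplies the corresponding choice for states.

\begin{lem}\label{lem:constraint}
If $\rho=\cN(\Theta)$ as in Section~\ref{sec:task}, then Eq.~(\ref{eq:affine}) holds with $c=D_\to(\rho)$ and some $H$ satisfying $\Tr[\theta H]=0$.
\end{lem}

The second lemma, in the case $H=0$, is a quantitative form of the strong converse of~\cite{CT,BT}.

\begin{lem}\label{lem:blowup}
There is a universal constant $\delta_0>0$ with the following property. Assume Eq.~(\ref{eq:affine}), let $0<\delta\le\delta_0$, and put $\epsilon=\delta^{1/3}$. Consider a sequence of one-link codes with $\frac1n\log K\to r$ and fidelity at least $2^{-\delta n}$. Suppose either that $H=0$, or that $\Tr[\theta H]=0$ and the average inputs are $\theta^{\otimes n}$. Then
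\begin{equation}
r\le c+h(3\epsilon)+18\epsilon\log d+2\epsilon\|H\|+3\delta.
\end{equation}
\end{lem}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
For the lower bound with states, run a one-way distillation protocol on every link. Each helper completes the protocol on its incoming link, performs the sender's part on its outgoing link, and swaps the entanglement. This is a forward protocol. With channels, each helper decodes and re-encodes a quantum code.

For the upper bounds, let $r$ be achievable. Proposition~\ref{prop:reduce} gives one-link codes of rate $r$ with $\delta=11(\log d)/\lfloor\sqrt m\rfloor$. If $\delta\le\delta_0$, apply Lemma~\ref{lem:blowup}. For channels we take $c=Q(\cN)$ and $H=0$, and for states we take $c$ and $H$ from Lemma~\ref{lem:constraint}. Since $\epsilon=O(m^{-1/6})$, we get $r\le c+O(m^{-1/6}\log m)$. The finitely many $m$ with $\delta>\delta_0$ are covered by the bound $r\le\log d$, after enlarging the constant. \done

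\begin{coro}\label{cor:broadcast}
For every finite-dimensional state $\rho$, the asymptotic entanglement of assistance of the chain satisfies
\begin{equation}
\limsup_{m\to\infty}D_A^{(m)}(\rho)\le\min\{D_\to(\rho),D_\leftarrow(\rho)\}.
\end{equation}
\end{coro}

\pf A broadcast protocol is a forward protocol from either end of the chain. \done

With general LOCC among all parties, the rate is $D(\rho)$ for every $m$. Theorem~\ref{thm:main} thus shows that feedback raises the long-chain limit above that of forward protocols exactly when $D(\rho)>D_\to(\rho)$.

\section{Rates at Finite Length}\label{sec:exact}

\noindent
For several important links, a short entropic argument gives much faster convergence. It uses the squashed entanglement $\Esq$ and the quantum capacity with symmetric side channels $\Qss$, which are recalled in Lemmas~\ref{lem:sq} and~\ref{lem:ss}. The key inequality resembles the single-station bound of~\cite{BCHW}. Here the same entanglement measure appears on both sides, so the inequality can be iterated.

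\begin{lem}\label{lem:half}
If $\cN$ is applied to any state on $AL'$, then
\begin{equation}
\Esq(A:R)\le\tfrac12\Esq(A:L')+\tfrac12\Qss(\cN).
\end{equation}
\end{lem}

\pf Take any extension of the input to $AL'F$ and apply $V$. Both $F$ and $EF$ extend the output on $AR$. By the chain rule,
\begin{align}
4\Esq(A:R)&\le I(A:R|F)+I(A:R|EF)\notag\\
&=I(A:RE|F)+\big[I(A:R|F)-I(A:E|F)\big]\label{eq:half}\\
&\le I(A:L'|F)+2\Qss(\cN).\notag
\end{align}
Take the infimum over extensions. \done

\begin{theo}\label{thm:half}
For every finite-dimensional channel $\cN$ and every $m\ge0$,
\begin{equation}
Q_F^{(m)}(\cN)\le(1-2^{-m})\Qss(\cN)+2^{-m}\log d.
\end{equation}
In particular, $Q_F^{(m)}(\cN)\le Q(\cN)+2^{-m}\log d$ if $\cN$ is degradable. For $\rho=\cN(\Theta)$,
\begin{equation}\label{eq:statehalf}
D_F^{(m)}(\rho)\le(1-2^{-m})\Qss(\cN)+2^{-m}\Esq(\rho).
\end{equation}
\end{theo}

\pf Let $e_j$ be the average over $x_0,\dots,x_j$ of $\Esq(A:R_j^n)$. A helper's instrument does not increase the average squashed entanglement. Lemma~\ref{lem:half} and the additivity of $\Qss$ then give
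\[
e_j\le\tfrac12e_{j-1}+\tfrac n2\Qss(\cN).
\]
We have $e_0\le n\log d$ for channels and $e_0\le n\Esq(\rho)$ for states. By monotonicity, convexity and continuity of $\Esq$, protocols with fidelity tending to one satisfy $\log K\le e_m+o(n)$. \done

Squashed entanglement also bounds the size of an approximately secret key~\cite{WildeKey}. The bounds of Theorem~\ref{thm:half} therefore apply to secret key as well, if the helpers are untrusted and the eavesdropper holds the purification of Alice and Bob's state.

\begin{example}
Let $\rho$ be a two-qubit Werner state with singlet fraction in $(1/2,3/4]$. It is distillable~\cite{BDSW}, so feedback gives a positive rate independent of $m$. The associated depolarizing channel is antidegradable, so $\Qss=0$~\cite{SSW}. Without feedback, the rate is at most $2^{-m}$.
\end{example}

We now show that Eq.~(\ref{eq:statehalf}) can be tight at every length, even when the helpers do not hear each other. Let $\rho_p$ be a Bell pair whose $R$ half is replaced, with probability $p$, by an orthogonal erasure flag.

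\begin{theo}[Erasure Chains]\label{thm:erasure}
For $0\le p\le1/2$ and every $m\ge0$,
\begin{equation}
D_A^{(m)}(\rho_p)=D_F^{(m)}(\rho_p)=1-2p+2^{-m}p.
\end{equation}
If $1-p=1/\ell$ for an integer $\ell\ge2$, both rates equal $(1-p)^{m+1}$.
\end{theo}

The protocol uses stabilizer codes at rates above the quantum capacity $1-2p$. The property we need is a form of a result of Smith and Leung~\cite{SL} on random stabilizer states. A direct proof is given in the appendix.

\begin{lem}\label{lem:stab}
Let $0<p\le1/2$ and $1-2p<r<1$. For large $n$, there is an isometry $W$ from $\lfloor rn\rfloor$ qubits to $n$ qubits with the following property. Apply $W$ to halves of Bell pairs, and erase each output independently with probability $p$. With probability tending to one, local Clifford unitaries on the reference and on the surviving qubits produce at least $\frac n2(r+1-2p)-o(n)$ Bell pairs. These unitaries depend only on $W$ and the erasure pattern.
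\end{lem}

\noindent{\bf Proof of Theorem~\ref{thm:erasure}:}
For $p\le1/2$ the erasure channel is degradable, with $Q=1-2p$~\cite{BDS}. Convexity gives $\Esq(\rho_p)\le1-p$. The upper bound now follows from Eq.~(\ref{eq:statehalf}).

For achievability, we may assume $p>0$. Choose rates $r_j>1-2p$ with
\[
r_1<1-p,\qquad r_{j+1}<\tfrac12(r_j+1-2p)\quad(1\le j\le m).
\]
Let $k_j=\lfloor r_jn\rfloor$, and fix isometries $W_j$ from Lemma~\ref{lem:stab} in advance. We claim that, with probability tending to one, $C_j$ can isolate $k_j$ qubits without receiving any message, such that, given all the outcomes, these qubits are maximally entangled with a subsystem of Alice's.

The helper $C_1$ simply selects $k_1$ unerased qubits of link $0$. Suppose the claim holds for $C_j$. This helper encodes its $k_j$ qubits with $W_j$ and performs a Bell measurement between each of the $n$ outputs and the corresponding qubit of $L_j^n$. It announces the results and the erasure pattern it saw. The unerased outputs of $W_j$ are thereby teleported to $C_{j+1}$, up to a Pauli operator. Now $C_{j+1}$ sees the erasure pattern of link $j$, applies its Clifford unitary from Lemma~\ref{lem:stab}, and keeps $k_{j+1}$ of the designated qubits. The Clifford unitary maps the unknown Pauli operator to another Pauli operator, which acts separately on each qubit. The kept qubits are therefore still maximally entangled with a subsystem of Alice's. This proves the claim.

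All of Alice's unitaries and all Pauli corrections are determined by the announcements, so they can wait until stage (iii). We have a broadcast protocol of rate $r_{m+1}$, which can be taken arbitrarily close to $1-2p+2^{-m}p$.

If $1-p=1/\ell$, the erasure channel is a marginal of the channel that hands each qubit to one of $\ell$ receivers at random. Monogamy of $\Esq$ then gives $e_j\le e_{j-1}/\ell$ in the proof of Theorem~\ref{thm:half}. The rate is thus at most $\ell^{-m-1}$, which plain entanglement swapping achieves. \done

We close this section with the usual model of an optical fiber.

\begin{coro}\label{cor:loss}
Let $\cN$ be the pure-loss bosonic channel of transmissivity $0<\eta<1$, and let $Q=\max\{0,\log\frac\eta{1-\eta}\}$. For protocols whose link inputs have finite but otherwise unrestricted mean photon number,
\begin{equation}
Q\le Q_F^{(m)}(\cN)\le Q+2^{-m}\log\frac{1+\eta}{1-\eta}.
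\end{equation}
\end{coro}

\pf The lower bound follows by coding on each link, since the energy-constrained quantum capacity tends to $Q$~\cite{WPG,WQ}. For the upper bound, the input, output and environment of each link have finite entropy, and the properties of $\Esq$ and of conditional mutual information used above remain valid~\cite{Shirokov}. It suffices to bound the bracket in Eq.~(\ref{eq:half}) by $2nQ$ for $n$ uses. If $\eta\le1/2$, the channel is antidegradable and the bracket is at most zero. Otherwise, let $F'$ purify the input. The bracket equals
\[
2\big[S(R^n)-S(E^n)\big]-\big[I(F:R^n)-I(F:E^n)\big]-\big[I(F':R^n)-I(F':E^n)\big].
\]
The last two differences are nonnegative by degradability, and $S(R^n)-S(E^n)\le nQ$~\cite{WPG}. Finally, $e_0\le n\log\frac{1+\eta}{1-\eta}$ by~\cite{TGW}. \done

\section{Discussion}\label{sec:discussion}

\noindent
We found the long-distance rate of a chain of identical finite-dimensional links whose stations receive no feedback. It is the one-way distillable entanglement for states and the quantum capacity for channels. In this limit, no communication between the end users can make up for the missing communication between neighbors. For erasure links with $p\le1/2$, the advantage of the final two-way distillation is exactly halved by each additional helper.

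Several questions remain. For general states, Corollary~\ref{cor:broadcast} is only an upper bound on the broadcast rate. The hierarchical strategy requires each helper to hear its predecessor, and we removed that requirement for erasure links by using stabilizer codes. We do not know whether it can always be removed. We also have no reason to think that the exponent $1/6$ is optimal, and the convergence may be exponential for all links. For erasure probabilities above $1/2$, the formula $(1-p)^{m+1}$ is proved only when $1/(1-p)$ is an integer. Finally, our argument places the long-distance secret key rate through untrusted stations between $Q$ and $\Qss$. It would be interesting to know whether it always equals $Q$.

\appendix
\section{Appendix}

\subsection{Miscellaneous facts}

The first fact strengthens the recovery theorem of Fawzi and Renner~\cite{FR}.

\begin{lem}[Recovery~\cite{BHOS,SBT}]\label{lem:recovery}
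For every state $\sigma^{AY}$ and channel $\cM:Y\to Y'$, there is a channel $\cR:Y'\to Y$ with the following property. For every POVM on $AY$, the relative entropy of its outcome distribution on $\sigma$ with respect to its outcome distribution on $\cR\cM(\sigma)$ is at most $I(A:Y)_\sigma-I(A:Y')_{\cM(\sigma)}$.
\end{lem}

\begin{lem}[Alicki--Fannes Inequality~\cite{AF}]\label{lem:AF}
If $\|\sigma^{AB}-\tau^{AB}\|_1\le\epsilon\le1$, then $|S(A|B)_\sigma-S(A|B)_\tau|\le4\epsilon\log d_A+2$.
\end{lem}

\begin{lem}[\cite{squashed,AF,KW}]\label{lem:sq}
Let $\Esq(A:B)=\frac12\inf I(A:B|F)$, with the infimum over all extensions of the state. This quantity is convex, additive on tensor products, non-increasing on average under LOCC, and at most $\log d_A$. It is monogamous: $\Esq(A:BB')\ge\Esq(A:B)+\Esq(A:B')$. States on $\hat A\hat B$ with fidelity tending to one have $\Esq\ge(1-o(1))\log K-O(1)$.
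\end{lem}

\begin{lem}[\cite{SSW}]\label{lem:ss}
The quantum capacity with symmetric side channels is
\[
\Qss(\cN)=\tfrac12\sup\big[I(A:R|F)-I(A:E|F)\big],
\]
where the supremum is over all states on $AL'F$, to which $V$ is applied. It is additive on tensor products and equals $Q(\cN)$ for degradable channels.
\end{lem}

\begin{lem}[\cite{BCWZ}; in this form, Fact 2 of~\cite{BT}]\label{lem:poly}
There is a universal constant $c_0>0$ such that, for all integers $3\le\ell\le n$, some real polynomial $P$ of degree at most $\ell$ satisfies $P(0)=1$ and $|P(s)|\le2^{-c_0\ell^2/n}$ for $s=1,\dots,n$.
\end{lem}

\begin{lem}[Gaussian States~\cite{Holevo}]\label{lem:gauss}
Let $f_1,\dots,f_{2u}$ be a basis of $\mathbb C^u$ over the reals. On the bosonic Fock space over $\mathbb C^u$, let $X_a$ be the sum of the creation and annihilation operators for $f_a$. If $G$ is a positive definite Hermitian matrix with $\operatorname{Im}G_{ab}=\operatorname{Im}\langle f_a|f_b\rangle$, then there is a centered Gaussian state $\gamma$ with $\Tr[\gamma X_aX_b]=G_{ab}$. It has finite mean particle number and commutes with the parity of the particle number.
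\end{lem}

\subsection{Proof of Lemma~\ref{lem:stab}}

Let $A$ be the reference, $B$ the surviving qubits and $E$ the erased qubits, and let $N=\lfloor rn\rfloor+n$. With probability tending to one, the number of erasures is $|E|=pn+o(n)$. The assumptions on $r$ and $p$ then imply that each of $A,B,E$ has at most $N/2-\Omega(n)$ qubits.

Choose a random stabilizer state on the $N$ qubits. Up to signs, its stabilizer is a uniformly random maximal isotropic subspace $\cL\subset\mathbb F_2^{2N}$. A given nonzero vector lies in $\cL$ with probability $(2^N+1)^{-1}$. Two distinct nonzero vectors both lie in $\cL$ with probability at most $(2^N+1)^{-1}(2^{N-1}+1)^{-1}\le2\cdot4^{-N}$. By the union bound, with probability tending to one, no nonzero element of $\cL$ is supported on just one of $A,B,E$. Assume this from now on.

The elements of $\cL$ supported on $AB$ form a space $\cL_{AB}$ of dimension at least $N-2|E|$. Equip it with the symplectic product of the $A$ components. If a nonzero vector $(v_A,v_B,0)$ lies in the radical of this form, then
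\[
(v_A,0,0)\in\cL_{AB}^\perp=\cL+\{(0,0,v_E)\}.
\]
Hence $(v_A,0,v_E)\in\cL$ for some $v_E$. We have obtained a triple $(v_A,v_B,v_E)$, with $v_A,v_B\ne0$, for which both $(v_A,v_B,0)$ and $(v_A,0,v_E)$ lie in $\cL$. The expected number of such triples is at most $4^N\cdot2\cdot4^{-N}=2$. With probability tending to one, the radical therefore has dimension at most $\log n$.

A symplectic basis for a complement of the radical consists of at least $\frac12(N-2|E|-\log n)$ pairs of stabilizers. Their $A$ components commute and anticommute like the operators $X_i,Z_i$. So do their $B$ components, because the stabilizers themselves commute. Local Clifford unitaries thus bring them to the form $X_i\otimes X_i$, $Z_i\otimes Z_i$, which gives the required number of Bell pairs.

Fix a stabilizer state that works for a set of erasure patterns of probability tending to one. It has no nontrivial stabilizer supported on $A$, so its marginal on $A$ is maximally mixed. It is therefore obtained by applying an isometry $W$ to halves of Bell pairs. \done

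\subsection{Proof of Lemma~\ref{lem:blowup}}

Following Beigi and Tomamichel~\cite{BT}, we project an ideally decoded vector onto the image of $V^{\otimes n}$ and approximate the projector by a polynomial. We add a second polynomial to control the mean of $H_n$. Take $\delta_0$ small enough that $\epsilon\le\min\{1/16,c_0/3\}$, put $\ell=\lfloor\epsilon n\rfloor$, and let $n$ be large.

\emph{Choice of a code state.} Let $Z=H_n^2/(n\|H\|)^2$, or $Z=0$ if $H=0$, so that $0\le Z\le I$. Let $\Gamma$ be its spectral projector for eigenvalues greater than $4\delta$. Hoeffding's inequality gives
\[
\sum_xp_x\|\Gamma\phi_x\|^2\le2e^{-2\delta n}\le\tfrac18\,2^{-\delta n}.
\]
Hence some member $\phi$ of the ensemble has fidelity $f\ge\frac122^{-\delta n}+4\|\Gamma\phi\|^2$.

Let $U:R^n\to\hat BG$ be a Stinespring isometry for its decoder. The projection of $UV^{\otimes n}\ket\phi$ onto $\Phi$ has the form $\sqrt f\,\ket\Phi\ket\xi$, with $\xi$ a unit vector on $GE^n$. Define $\ket\chi=U^\dagger\ket\Phi\ket\xi$. Since $U^\dagger$ is a contraction that does not act on $\hat AE^n$,
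\begin{equation}\label{eq:chi}
\|\chi\|\le1,\qquad\chi^{\hat AE^n}\le\frac IK\otimes\xi^{E^n}.
\end{equation}

\emph{A new input.} Put $\ket v=(V^\dagger)^{\otimes n}\ket\chi$, $\ket u=(I-Z)^\ell\ket v$, and $\hat u=u/\|u\|$. We have $\|v\|\le1$ and $\langle v|\phi\rangle=\sqrt f$. Therefore $\|(I-\Gamma)v\|\ge\sqrt f-\|\Gamma\phi\|\ge\sqrt f/2$, and
\begin{equation}\label{eq:unorm}
\|u\|^2\ge(1-4\delta)^{2\ell}f/4\ge2^{-3\delta n}.
\end{equation}
Since $(1-z)e^z\le1$, we get $\bra{\hat u}e^{2\ell Z}\ket{\hat u}\le2^{3\delta n}$. Jensen's inequality gives $\bra{\hat u}Z\ket{\hat u}\le3\delta n/(2\ell)\le4\epsilon^2$, and hence $|\bra{\hat u}H_n\ket{\hat u}|\le2\epsilon n\|H\|$. By Eq.~(\ref{eq:affine}),
\begin{equation}\label{eq:upper}
S(\hat A|E^n)_{V^{\otimes n}\hat u}=I_c(\hat u^{L'^n})\le n\big(c+2\epsilon\|H\|\big).
\end{equation}

\emph{A lower bound on the same entropy.} Define $\tilde Z$ like $Z$, with $VHV^\dagger$ in place of $H$, so that $\tilde ZV^{\otimes n}=V^{\otimes n}Z$. Let $N=\sum_i(I-VV^\dagger)^{(i)}$. Its spectrum lies in $\{0,\dots,n\}$, and the projector onto its kernel is $\Pi=(VV^\dagger)^{\otimes n}$. With $P$ from Lemma~\ref{lem:poly}, set
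\[
O=(I-\tilde Z)^\ell P(N),\qquad\ket w=O\ket\chi.
\]
We have $V^{\otimes n}\ket u=(I-\tilde Z)^\ell\Pi\ket\chi$ and $\|P(N)-\Pi\|\le2^{-2\delta n}$. Together with Eq.~(\ref{eq:unorm}), this gives
\begin{equation}\label{eq:close}
\|w-V^{\otimes n}u\|\le2^{-\delta n/2}\|u\|.
\end{equation}

The operator $O$ has norm at most one, and is a sum of terms that each act on at most $3\ell$ of the $n$ pairs $RE$. Expand it in tensor products of generalized Pauli unitaries as $O=\sum_{i=1}^Tc_iW_i\otimes W_i'$, with $W_i$ on $R^n$ and $W_i'$ on $E^n$. Then $\sum_i|c_i|^2\le1$. Since $(d_Rd_E)^2\le d^6$, we also have
\[
T\le2^{nh(3\epsilon)}d^{18\epsilon n}.
\]
By the Cauchy--Schwarz inequality, $\ket w\bra w\le\sum_i(W_i\otimes W_i')\ket\chi\bra\chi(W_i\otimes W_i')^\dagger$. Tracing out $R^n$ and using Eq.~(\ref{eq:chi}) yields $w^{\hat AE^n}\le\frac TK\,I\otimes\zeta$ for a state $\zeta$ on $E^n$. Operator monotonicity of the logarithm and nonnegativity of relative entropy now give
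\[
S(\hat A|E^n)_{w/\|w\|}\ge\log K-\log T+\log\|w\|^2.
\]
By Eqs.~(\ref{eq:unorm}) and~(\ref{eq:close}) and Lemma~\ref{lem:AF}, the left side of Eq.~(\ref{eq:upper}) is at least $\log K-\log T-3\delta n-o(n)$. Dividing by $n$ proves the lemma. \done

\subsection{Proof of Lemma~\ref{lem:constraint}}

For a state $\sigma$ on $L'^k$, let $\bar\sigma$ be the average of its $k$ single-site marginals. Define
\[
g(\tau)=\sup\big\{\tfrac1kI_c(\sigma):k\ge1,\ \bar\sigma=\tau\big\}.
\]
This function is bounded. It is also concave, because two inputs can be brought to the same large length by taking tensor powers, and $I_c$ of their mixture differs from the mixture of their values by at most one. Since $\theta$ has full rank, $g$ has a supporting hyperplane there. That is, $g(\tau)\le g(\theta)+\Tr[\tau H]$ for all $\tau$, with some $H$ satisfying $\Tr[\theta H]=0$. This is Eq.~(\ref{eq:affine}) with $c=g(\theta)$.

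It remains to prove $g(\theta)\le D_\to(\rho)$. Fix $r<g(\theta)$. We will construct an input with coherent information greater than $r$ per site whose averaged one- and two-site marginals are $\theta$ and $\theta\otimes\theta$. A random permutation of many copies of it, padded with relatively few copies of $\theta$, is close to a tensor power of $\theta$. The sender can then produce this ensemble by measuring $L^n$.

Let $Y_1,\dots,Y_u$ be a basis of the Hermitian operators on $L'$ with $\Tr[\theta Y_a]=0$. The basis dual to $I,Y_1,\dots,Y_u$ has the form $\theta,Z_1,\dots,Z_u$, with $\Tr Z_a=0$. For a state on any number of sites, define the real numbers
\[
y_a=\sum_i\big\langle Y_a^{(i)}\big\rangle,\qquad y_{ab}=\sum_{i\ne j}\big\langle Y_a^{(i)}Y_b^{(j)}\big\rangle.
\]

\emph{Step 1: making $y_a$ and $y_{ab}$ small.} Choose $\sigma$ on $k$ sites with $\bar\sigma=\theta$ and $I_c(\sigma)>kr$. By mixing in a little of $\theta^{\otimes k}$, we may assume that $\sigma$ has full rank. Let $\phi\in\cH$ be a purification, and put
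\[
J_a=k^{-1/2}\sum_{i=1}^kY_a^{(i)},\qquad\ket{f_a}=J_a\ket\phi.
\]
The vectors $f_a$ are orthogonal to $\phi$. They are linearly independent over $\mathbb C$, since the $J_a$ are and $\sigma$ has full rank. The matrix $G_{ab}=\Tr[\theta Y_aY_b]$ is positive definite, and $\langle f_a|f_b\rangle-G_{ab}=y_{ab}(\sigma)/k$ is real.

Set $f_{u+a}=if_a$. Extend $G$ to a $2u\times2u$ Hermitian matrix with imaginary part $\operatorname{Im}\langle f_a|f_b\rangle$, making it positive definite by adding a large multiple of the identity to the new diagonal block. Lemma~\ref{lem:gauss} gives a state $\gamma$ on the Fock space over the span of the $f_a$. Let $\gamma_s$ be its normalized truncation to at most $s$ particles. By parity, $\Tr[\gamma_sX_a]=0$. Since the mean particle number of $\gamma$ is finite, $\Tr[\gamma_sX_aX_b]\to G_{ab}$ as $s\to\infty$. Given a small $\kappa>0$, fix $s$ so that the error is less than $\kappa^2$ for all $a,b\le u$.

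We transfer $\gamma_s$ to $M$ blocks by the Holstein--Primakoff embedding. It maps a symmetric $t$-particle vector $\psi$, for $t\le s+1$, to
\[
\binom Mt^{-1/2}\sum_{|S|=t}\ket\psi^S\otimes\ket\phi^{\otimes S^c}\in\cH^{\otimes M},
\]
where $S$ ranges over sets of blocks. This map is an isometry. Let $\omega$ be the image of $\gamma_s$.

Write $J_a=\ket{f_a}\bra\phi+\ket\phi\bra{f_a}+J_a^\perp$, with $J_a^\perp$ supported on the orthogonal complement of $\phi$. Let $X_a^M$ be $M^{-1/2}$ times the sum of $J_a$ over the blocks. On an embedded $t$-particle vector with $t\le s$, the first two terms act as the creation and annihilation operators for $f_a$, multiplied by $\sqrt{1-t/M}$ and $\sqrt{1-(t-1)/M}$. The third term has norm $O(M^{-1/2})$ there. Hence, as $M\to\infty$,
\[
\Tr[\omega X_a^M]=O(M^{-1/2}),\qquad\Tr[\omega X_a^MX_b^M]\to\Tr[\gamma_sX_aX_b].
\]
The marginal $\omega_1$ of $\omega$ on one block tends to $\phi$. The single-site terms in $X_a^MX_b^M$ therefore contribute $G_{ab}+o(1)$. For large $M$, we conclude that
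\begin{equation}\label{eq:moments}
y_a(\omega)=O(1),\qquad|y_{ab}(\omega)|\le\kappa^2kM.
\end{equation}

The coherent information has hardly decreased. By subadditivity, the entropy of the environment is at most $MS(E^k)_\phi+o(M)$. For the output, let $\tau=(1-1/M)\phi+I/(M\dim\cH)$. Expanding $\tau^{\otimes M}$ shows that
\[
\omega\le\sum_{|S|=s}I^S\otimes\phi^{\otimes S^c}\le4(M\dim\cH)^s\,\tau^{\otimes M}.
\]
Let primes denote the corresponding channel outputs. Operator monotonicity of the logarithm gives
\[
S(\omega')\ge-M\Tr[\omega_1'\log\tau']-O(\log M)\ge MS(\omega_1')-O(\log M)=MS(R^k)_\phi-o(M).
\]
Writing $\omega$ from now on for the marginal on $L'^{kM}$, we have $I_c(\omega)\ge MI_c(\sigma)-o(M)$.

\emph{Step 2: making them vanish.} Append to $\omega$ a further $t=\lceil\kappa kM\rceil$ pairs of sites, each in the state
\[
\pi=\theta\otimes\theta+\sum_a\mu_a(Z_a\otimes\theta+\theta\otimes Z_a)+\sum_{a,b}\nu_{ab}Z_a\otimes Z_b,
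\]
where, with the $y$'s evaluated on $\omega$,
\[
\mu_a=-\frac{y_a}{2t},\qquad\nu_{ab}=\frac{(1+1/t)y_ay_b-y_{ab}}{2t}.
\]
By Eq.~(\ref{eq:moments}), all these coefficients have modulus at most $\kappa$ for large $M$. Since $\theta>0$, the operator $\pi$ is a state when $\kappa$ is small. The one- and two-site sums of $\sigma_*=\omega\otimes\pi^{\otimes t}$ are
\[
y_a+2t\mu_a=0,\qquad y_{ab}+2t\nu_{ab}+2t(y_a\mu_b+y_b\mu_a)+4t(t-1)\mu_a\mu_b=0.
\]
The added sites lower $I_c$ by at most $2t\log d$. Taking $\kappa$ small and then $M$ large, we obtain a fixed state $\sigma_*$ on $k_*$ sites with $I_c(\sigma_*)>k_*r$ and $y_a(\sigma_*)=y_{ab}(\sigma_*)=0$.

\emph{Step 3: permuting the sites.} We use Lindeberg's replacement method. Let $\cS$ denote the average over all permutations of the sites present. Expand $\sigma_*$ in tensor products of $\theta,Z_1,\dots,Z_u$, and call the number of factors $Z_a$ in a term its weight. In $\cS(\sigma_*\otimes\theta^{\otimes N})$, the term of weight zero is $\theta^{\otimes(N+k_*)}$. The terms of weights one and two cancel, because their total coefficients are $y_a$ and $y_{ab}/2$.

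To bound the other terms, use the inner product $\Tr[X^\dagger(\theta^{-1})^{\otimes(N+k_*)}X']$. Its norm dominates the trace norm, by the Cauchy--Schwarz inequality. Products whose factors $Z_a$ occupy different sets of sites are orthogonal, since $\Tr Z_a=0$. A symmetrized term of weight $w$ is thus an average of $\binom{N+k_*}w$ orthogonal operators of bounded norm, and has norm $O(N^{-w/2})$. Therefore
\[
\big\|\cS(\sigma_*\otimes\theta^{\otimes N})-\theta^{\otimes(N+k_*)}\big\|_1\le CN^{-3/2},
\]
with $C$ independent of $N$. Now take $N^2$ copies of $\sigma_*$ and replace them by $\theta^{\otimes k_*}$ one at a time. This is possible because $\cS$ contracts the trace norm and absorbs any symmetrization of a subset of the sites. With $n=N+k_*N^2$, we get
\begin{equation}\label{eq:lindeberg}
\big\|\cS(\sigma_*^{\otimes N^2}\otimes\theta^{\otimes N})-\theta^{\otimes n}\big\|_1\le C\sum_{i\ge0}(N+ik_*)^{-3/2}=O(N^{-1/2}).
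\end{equation}

\emph{Step 4: the distillation protocol.} The first state in Eq.~(\ref{eq:lindeberg}) is a mixture $\sum_xp_x\sigma_x$ over permutations $x$. Each member satisfies
\[
I_c(\sigma_x)=N^2I_c(\sigma_*)+NI_c(\theta)\ge nr-o(n).
\]
Purify the mixture as $\sum_x\sqrt{p_x}\ket x^X\ket{\phi_x}^{AL'^n}$, with $d_A=d_L^n$. By Uhlmann's theorem, an isometry $L^n\to XA$ takes $\Theta^{\otimes n}$ to within trace distance $o(1)$ of this state. Apply this isometry to $\rho^{\otimes n}$ and measure $X$. By Lemma~\ref{lem:AF}, the result has $I(A\rangle R^nX)\ge nr-o(n)$. Lemma~\ref{lem:coding} gives $D_\to(\rho)\ge r$. Since $r<g(\theta)$ was arbitrary, the proof is complete. \done

\end{document}
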